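# The worst-case approximability of the stochastic matching energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage stochastic matching, part of a bipartite graph must be matched before it is known which of the other nodes, each present independently, are available. The energy is the expected number of available nodes left unmatched. We determine how well it can be minimized in polynomial time in the worst case, assuming P ≠ NP. If $V$ is the variance of the number of available nodes, the "smart greedy" heuristic comes within $2V$ of the optimum, and within a factor $3+\sqrt{2\pi V}$. When second-stage nodes of probability 1 are allowed, we prove that both leading constants are optimal. This holds even for graphs of maximum degree 3 and girth above any fixed bound, with $V$ proportional to the number $N$ of nodes. In the same model, smart greedy meets every polynomial-time guarantee that depends only on the probabilities below 1 and, monotonically, on the optimal energy. When all second-stage nodes have one fixed rational probability $0<p<1$, the best approximation ratio is still of order $\sqrt N$.

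---

Algorithms derived from statistical physics are usually judged on random instances, by the position of their energy between a simple heuristic and a lower bound. A complementary question is how much of that interval an efficient algorithm can be guaranteed to cover.

Stochastic matching is a natural place to ask it. Altarelli, Braunstein, Ramezanpour and Zecchina [1] minimize the expected number of unmatched nodes with a method derived from Survey Propagation. They compare it with a "smart greedy" heuristic, which solves one weighted matching problem, and with the offline bound, which assumes that the future is known. On random graphs their method clearly beats the heuristic.

Hardness results for related models go back to [2–4]. For the model of [1], rigorous work has concentrated on the size of the matching. Feng, Niazadeh and Saberi [5] approximate it within $0.767$ and exclude a fully polynomial approximation scheme. Pollner, Saberi and Wikum [6] reach $7/8-\varepsilon$ and, adapting [7], prove NP-hardness for some constant factor. Teng and Yang [8] prove constant-factor hardness for i.i.d. online arrivals. These results say little about the energy, which can be far smaller than the matching. We know of no earlier superconstant lower bound, or tight threshold, for approximating it.

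Here we show that smart greedy is optimal for the energy in the worst case, unless P = NP. The sharp statements use second-stage nodes that are certain, or nearly certain, to be available. With such nodes, a single first-stage decision can be optimal for *every* realization, with energy $O(\sqrt N)$, while it remains NP-hard to remove any fixed fraction of the extensive energy $2V$ that smart greedy guarantees.

We first state the results and bound the energy of smart greedy. We then introduce a construction that places a hard problem between each random node and the rest of the graph, and derive the sharp lower bounds from it. A separate construction treats equal probabilities. We close by comparing the results with other methods.

***The problem and the results.*** An instance is a bipartite graph $G=(L,R,E)$ on $N$ nodes, with $L=L_1\cup L_2$. Each $l\in L_2$ is available ($t_l=1$) independently with rational probability $p_l\in(0,1]$. All other nodes are always available, and we set $p_l=1$ on $L_1$. A matching $\mathbf x_1$ between $L_1$ and $R$ is chosen first. Then $\mathbf t$ is revealed, and the available nodes of $L_2$ are matched optimally to the rest of $R$.

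Let $\mathcal E(\mathbf x_1,\mathbf t)$ count the available nodes, on both sides, that remain unmatched. Let $G_{\mathbf t}$ be the graph of available nodes, $\nu(G_{\mathbf t})$ the size of a maximum matching in it, and $\operatorname{def}(G_{\mathbf t})$ the number of nodes that such a matching misses. Put

$$
\mathcal E(\mathbf x_1)=\mathbb E\,\mathcal E(\mathbf x_1,\mathbf t),\qquad
\mathcal E_{\rm opt}=\min_{\mathbf x_1}\mathcal E(\mathbf x_1),\qquad
\mathcal E_{\rm off}=\mathbb E\operatorname{def}(G_{\mathbf t}).
$$

A left node is *sure* if $p_l=1$ and *uncertain* otherwise. We write $Q$ for the set of uncertain nodes, $\mathbf q$ for the multiset of their probabilities, and

$$
T=\sum_{l\in Q}t_l,\qquad V=\operatorname{Var}T=\sum_l p_l(1-p_l)\le N/4 .
$$

Smart greedy finds a matching $M^*$ of $G$ that maximizes $w(M)=\sum_{l\text{ covered by }M}p_l$, and keeps its first-stage edges. Since an augmenting path uncovers no node, $M^*$ is a maximum matching, and giving weight 1 to the right nodes would make no difference. Call the resulting energy $\mathcal E_{\rm sg}$. If the second stage just uses the available edges of $M^*$, without reoptimizing, the energy is

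$$
\mathcal E_{\rm fix}=|R|+\sum_{l\in L}p_l-2w(M^*). \tag{1}
$$

Hence $\mathcal E_{\rm off}\le\mathcal E_{\rm opt}\le\mathcal E_{\rm sg}\le\mathcal E_{\rm fix}$.

**Proposition.** *Every instance satisfies*

$$
\mathcal E_{\rm sg}\le\mathcal E_{\rm fix}\le\mathcal E_{\rm off}+2V\le\big(3+\sqrt{2\pi V}\big)\,\mathcal E_{\rm off}. \tag{2}
$$

The first lower bound has no error term and applies to each $\mathbf q$ separately. Its hard instances contain sure second-stage nodes.

**Theorem 1.** *Assume P ≠ NP. Let $F(\mathbf q,x)\in[0,\infty]$ be any function that is nondecreasing in $x$. Suppose that a polynomial-time algorithm finds, on every instance, an $\mathbf x_1$ with $\mathcal E(\mathbf x_1)\le F(\mathbf q,\mathcal E_{\rm opt})$. Then every instance satisfies*

$$
\mathcal E_{\rm sg}\le\mathcal E_{\rm fix}\le F(\mathbf q,\mathcal E_{\rm off}).
$$

The second shows that the obstruction survives in sparse graphs with a positive density of uncertain nodes.

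**Theorem 2.** *Fix a rational $p\in(0,1)$, a number $\varepsilon\in(0,1)$ and an integer $g$. There is $\kappa>0$ such that the following holds for every $N_0$. Consider instances with $N\ge N_0$, maximum degree at most 3, girth at least $g$, all $p_l\in\{p,1\}$, and $V\ge\kappa N$. It is NP-hard to distinguish between these cases:*

*(a) some $\mathbf x_1$ has $\mathcal E(\mathbf x_1,\mathbf t)=\operatorname{def}(G_{\mathbf t})=|T-\mathbb ET|$ for every $\mathbf t$;*

*(b) every $\mathbf x_1$ has $\mathcal E(\mathbf x_1)\ge(2-\varepsilon)V$.*

*Moreover, unless P = NP, no polynomial-time algorithm finds an $\mathbf x_1$ with $\mathcal E(\mathbf x_1)<(2-\varepsilon)V$ on all such instances in case (a).*

In case (a), the central limit theorem gives $\mathcal E_{\rm opt}=\mathcal E_{\rm off}\sim\sqrt{2V/\pi}$. Thus, unless P = NP, no efficient algorithm improves either of the constants $2$ and $\sqrt{2\pi}$ in (2), even when it is compared with $\mathcal E_{\rm opt}$.

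This conclusion also holds if, as in the definition of [1], we require $p_l<1$ throughout $L_2$. Indeed, giving the sure second-stage nodes probability $1-N^{-2}$ changes $V$ and every expected energy by at most $1/N$. The order of magnitude of the ratio does not need nearly sure nodes at all.

**Theorem 3.** *For every rational $p\in(0,1)$ there is $\kappa>0$ with the following property. Unless P = NP, no polynomial-time algorithm finds an $\mathbf x_1$ with $\mathcal E(\mathbf x_1)\le\kappa\sqrt N\,\mathcal E_{\rm opt}$ on all sufficiently large instances in which every $l\in L_2$ has $p_l=p$.*

***Bounding the energy of smart greedy.*** The additive bound is a routine comparison with the marginals of the offline solution, in the spirit of the suggested matching of [9]. Choose a maximum matching of each $G_{\mathbf t}$, and let $\mu_l\le p_l$ be the probability that it covers $l$. Its expected weight is at most $w(M^*)$, so

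$$
w(M^*)\ge\sum_l p_l\mu_l=\sum_l\mu_l-\sum_l(1-p_l)\mu_l\ge\mathbb E\,\nu(G_{\mathbf t})-V .
$$

With (1) this gives $\mathcal E_{\rm fix}\le\mathcal E_{\rm off}+2V$.

For the last inequality of (2), assume $V>0$ and put $z=\sqrt{2\pi V}$. The two sides of $G_{\mathbf t}$ differ in size by $|T-k|$, where $k=|R|-|L\setminus Q|$. For integer $j$ and real $s$ we have

$$
|j|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos js}{1-\cos s}\,ds,\qquad
|\mathbb Ee^{isT}|^2=\prod_{l}\big[1-2p_l(1-p_l)(1-\cos s)\big]\le e^{-2V(1-\cos s)} .
$$

Therefore

$$
\mathcal E_{\rm off}\ge\mathbb E|T-k|\ge\frac1{2\pi}\int_{-\pi}^{\pi}f(1-\cos s)\,ds,\qquad f(u)=\frac{1-e^{-Vu}}u .
$$

The function $f$ is decreasing. If $z\le1$, we use $\mathcal E_{\rm off}\ge f(2)\ge V/(1+2V)$, which gives $2V/\mathcal E_{\rm off}\le2+2z^2/\pi\le 2+z$. If $z\ge1$, we use $1-\cos s\le s^2/2$ to obtain

$$
\mathcal E_{\rm off}\ge\frac1{2\pi}\int_{-\infty}^{\infty}f(s^2/2)\,ds-\frac1\pi\int_\pi^\infty\frac{2\,ds}{s^2}=\frac{z-2/\pi}{\pi}.
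$$

Then $2V/\mathcal E_{\rm off}\le z^2/(z-2/\pi)\le2+z$. This proves the Proposition. ∎

***Locking the uncertain nodes.*** To do better than $\mathcal E_{\rm fix}$, the second stage must pass a right node from an absent left node to a present one along an alternating path. We shall make it hard for the first stage to leave any such path in place. The construction combines paths with forbidden pairs [10], conflict graphs of local assignments [11], and the standard translation of paths into matchings [12].

The translation is as follows. To *double* a directed graph, replace each vertex $v$ by a right node $r_v$ and a sure second-stage node $b_v$, joined by an edge. Replace each arc $u\to v$ by the edge $b_ur_v$. Suppose that $v_0\to\dots\to v_j$ is a path, that a left node $l$ is adjacent to $r_{v_0}$, and that a right node $r$ is adjacent to $b_{v_j}$. *Shifting* along the path replaces the edges $b_{v_i}r_{v_i}$ by

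$$
lr_{v_0},\quad b_{v_0}r_{v_1},\quad\dots,\quad b_{v_j}r .
$$

The new edges cover the same nodes as the old ones, together with $l$ and $r$.

A *block* consists of two vertices, its entry and exit, and one or more internally disjoint directed paths from entry to exit, called *keys*. A *lock* is a chain of blocks, the exit of each being the entry of the next.

Given an instance $I$, take disjoint locks, one for each $l\in Q$, with entry $\alpha_l$ and exit $\omega_l$. Declare some pairs of keys, in the same or different locks, to be in *conflict*. A key involved in $d$ conflicts has $d+1$ inner vertices, of which a different one is reserved for each conflict.

A *setting* marks one of the two reserved vertices of each conflict. A key is *intact* if it has no marked vertex, and a lock is *open* if each of its blocks has an intact key. Intact keys are never in conflict. Conversely, any conflict-free set of keys is left intact by some setting.

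The locked instance $I'$ is obtained from $I$ in three steps.

1. Turn the nodes of $L_1$ into sure second-stage nodes.
2. Double every lock. For each $l\in Q$, transfer the edges of $l$ to $b_{\omega_l}$, and join $l$ to $r_{\alpha_l}$ alone.
3. For each conflict, with reserved vertices $u,v$, add right nodes $r'_u,r'_v$ and edges $b_ur'_u$, $b_vr'_v$. Add a first-stage node $a$ adjacent to $r_u,r_v$, and a first-stage node $a'$ adjacent to $r'_u,r'_v$.

The instances $I$ and $I'$ have the same uncertain nodes, and the construction adds equally many left and right nodes. Energies in $I'$ will carry a prime.

**Lemma 1.** *If some setting opens every lock, then some $\mathbf x_1$ has $\mathcal E'(\mathbf x_1,\mathbf t)\le\operatorname{def}(G_{\mathbf t})$ for all $\mathbf t$, where $G$ is the graph of $I$.*

*Proof.* For each conflict, with $u$ marked and $v$ unmarked, let $\mathbf x_1$ contain $ar_u$ and $a'r'_v$. In the second stage, match $b_u$ to $r'_u$ for every marked vertex $u$, and $b_v$ to $r_v$ for every unmarked vertex $v$. This covers all the new nodes.

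Now take a maximum matching of $G_{\mathbf t}$ and copy its edges at sure nodes. For each of its edges $lr$ with $l\in Q$, shift along a path of intact keys from $\alpha_l$ to $\omega_l$. The unmatched nodes are exactly those of the matching of $G_{\mathbf t}$. ∎

***Averaging over $\mathbf t$ for fixed $\mathbf x_1$.*** The converse needs more care, because nothing forces $a$ and $a'$ to act consistently. By taking both $r_u$ and $r'_u$, the first stage can move spare right nodes along a lock, or between locks. We control all such moves with one dual certificate.

*Prices* for $I$ are numbers $\eta_v\in[0,1]$, for $v\in L\cup R$, with $\eta_l\le p_l$ for each $l\in L$ and $\eta_l\le\eta_r$ for each edge $lr$. Their value is

$$
\mathcal D(\eta)=\sum_{r\in R}(1-2\eta_r)+\sum_{l\in L}(2\eta_l-p_l). \tag{3}
$$

There are always prices with $\mathcal D(\eta)=\mathcal E_{\rm fix}$. By Egerváry's theorem [13], $w(M^*)$ is the minimum of $\sum_v y_v$ over all $y\ge0$ with $y_l+y_r\ge p_l$ on every edge. A minimizer has $y_l\le p_l$ and $y_r\le1$. Taking $\eta_r=y_r$ and $\eta_l=p_l-y_l$ turns (3) into (1).

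**Lemma 2.** *Let $\eta$ be prices such that $\eta_l=\eta_{l'}$ whenever the locks of $l$ and $l'$ share a conflict. From any first-stage matching $\mathbf x_1$ of $I'$, one can compute in polynomial time a setting such that*

$$
\mathcal E'(\mathbf x_1)\ \ge\ \mathcal D(\eta)-2\sum_{l:\ \text{lock of }l\text{ is open}}p_l(1-p_l). \tag{4}
$$

*Proof.* The first-stage nodes have disjoint neighborhoods, so any unmatched one can be matched. Doing so removes one unmatched node and adds at most one in the second stage. We may therefore assume that all of them are matched. Define the setting by marking $u$ whenever $\mathbf x_1$ takes $r_u$.

Give price $\eta_l$ to the nodes $r_v,b_v,r'_v$ of the lock of $l$. Give the nodes $a,a'$ of a conflict the common price of the locks involved. Define charges by $\theta_v=1-2\eta_v$ on the right and $\theta_v=2\eta_v-1$ on the left. Each charge is at most 1, and the two charges on any edge of $I'$ have sum at most 0. Hence the set $U$ of available nodes left unmatched satisfies

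$$
|U|\ \ge\ \sum_{v\text{ available}}\theta_v+\sum_{v\in U}(1-\theta_v), \tag{5}
$$

and all terms of the last sum are nonnegative.

In the first sum, $r_v$ cancels $b_v$, and $r'_u,r'_v$ cancel $a,a'$. Its expectation is therefore

$$
\sum_{r\in R}(1-2\eta_r)+\sum_{l\in L}p_l(2\eta_l-1)=\mathcal D(\eta)-2\sum_{l\in Q}(1-p_l)\eta_l . \tag{6}
$$

We show that every closed lock repays its term in (6). Consider the graph formed by all second-stage nodes and the right nodes not taken by $\mathbf x_1$. In this graph, $l$ and its lock are attached to the other nodes only through $b_{\omega_l}$, and each remaining $r'_v$ is a leaf. If the lock is closed, some block has lost a node $r_v$ from every key. The component $\Gamma_l$ of $l$ then excludes $b_{\omega_l}$. It contains only $l$ and nodes of its lock, all of price $\eta_l$.

There are two cases, and which one holds does not depend on $\mathbf t$.

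- If $\Gamma_l-l$ has more right than left nodes, a right node of $\Gamma_l$ is unmatched whenever $t_l=0$. The expected contribution to the last sum of (5) is at least $2(1-p_l)\eta_l$.
- Otherwise, a left node of $\Gamma_l$ is unmatched whenever $t_l=1$. The expected contribution is at least $2p_l(1-\eta_l)$. This is at least $2(1-p_l)\eta_l$, because $\eta_l\le p_l$.

The components $\Gamma_l$ of different closed locks are disjoint, so these contributions add. Only the terms of open locks remain in (6), and $\eta_l\le p_l$ gives (4). ∎

***Minimizing over $\mathbf x_1$ with prescribed probabilities.*** We now prove Theorem 1. Suppose that the algorithm exists, and that some instance $I$ has $\mathcal E_{\rm fix}>F(\mathbf q,\mathcal E_{\rm off})$. We keep $I$ fixed and use it to decide satisfiability.

Given a 3-CNF formula, build a lock with one block per clause and one key per literal of that clause. Two keys conflict when their literals are opposite. This lock can be opened exactly when the formula is satisfiable. Give each uncertain node its own copy, with no conflicts between copies. Run the algorithm on $I'$, compute the setting of Lemma 2, and accept if some lock is open.

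An unsatisfiable formula is never accepted. For a satisfiable one, Lemma 1 gives $\mathcal E'_{\rm opt}\le\mathcal E_{\rm off}$, so the output satisfies

$$
\mathcal E'(\mathbf x_1)\le F(\mathbf q,\mathcal E'_{\rm opt})\le F(\mathbf q,\mathcal E_{\rm off})<\mathcal E_{\rm fix}.
$$

Lemma 2 applies to prices of value $\mathcal E_{\rm fix}$, since different locks share no conflict. By (4), some lock is open. This decides 3-SAT in polynomial time, a contradiction. ∎

For example, let there be an even number $m\ge2$ of uncertain nodes, each of probability $1/2$, and any number of sure nodes. If P ≠ NP, the best polynomial-time approximation ratio is *exactly*

$$
\frac{m/2}{\mathbb E|T-m/2|}=2^m\Big/\binom m{m/2}. \tag{7}
$$

The lower bound is Theorem 1 applied to the complete bipartite graph between $Q$ and $m/2$ right nodes. There $\mathcal E_{\rm fix}=m/2$ and $\mathcal E_{\rm off}=\mathbb E|T-m/2|$.

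For the upper bound, put $\nu_0=\nu(G-Q)$, $k=\nu(G)-\nu_0$ and $d=|R|+|L\setminus Q|-2\nu_0-k\ge0$. Augmenting a maximum matching of $G-Q$ gives $w(M^*)\ge\nu_0+k/2$, so $\mathcal E_{\rm fix}\le d+m/2$. Also $\nu(G_{\mathbf t})\le\nu_0+\min(T,k)$, so $\mathcal E_{\rm off}\ge d+\mathbb E|T-k|$. Since $m/2$ is a median of $T$, the ratio is at most (7). In particular, two uncertain nodes already make every ratio below 2 NP-hard.

***Making the gap extensive.*** For Theorem 2 the locks must have bounded size, so they have to share one hard problem. We use two published results.

*Label cover* (Raz's parallel repetition theorem [15], applied to bounded-occurrence 3-SAT as in [14]). For each $\varepsilon>0$ there is a constant $\Delta$ for which the following problem is NP-hard. The input is a bipartite graph of maximum degree at most $\Delta$, with a nonempty set of allowed label pairs in $\{1,\dots,\Delta\}^2$ for each edge. One must distinguish whether some labeling of the vertices satisfies all edges, or none satisfies more than a fraction $\varepsilon/2$.

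*Superconcentrators* [16]. For every $m$, one can construct in polynomial time a directed acyclic graph with $O(m)$ vertices and arcs, $m$ inputs and $m$ outputs, in which any $j$ inputs are joined to any $j$ outputs by $j$ vertex-disjoint paths.

Take a label cover instance with $m$ edges. By taking disjoint copies, we may assume that $m\ge N_0$ and that $k=pm$ is an integer.

To build $I$, double a superconcentrator. For each input $v$, attach to $r_v$ an uncertain node of probability $p$. For $k$ of the outputs $v$, attach to $b_v$ a new right node. Shifting along $\min(T,k)$ disjoint paths shows that $\operatorname{def}(G_{\mathbf t})=|T-k|$. The constant prices $\eta\equiv p$ have value

$$
\mathcal D(\eta)=(1-2p)k+pm=2p(1-p)m=2V .
$$

Identify the uncertain nodes with the label cover edges. The lock of an edge is a single block, with one key for each allowed pair. Keys of different edges conflict when they give different labels to a common endpoint. Each lock has boundedly many keys and conflicts, so $I'$ has $O(m)$ nodes and edges.

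If a labeling satisfies all edges, its keys are conflict-free, and some setting opens every lock. Lemma 1 gives an $\mathbf x_1$ with $\mathcal E'(\mathbf x_1,\mathbf t)\le|T-k|$ for all $\mathbf t$. The available sides of $I'$ differ in size by $|T-k|$, so no matching does better. This is case (a).

Conversely, suppose that $\mathcal E'(\mathbf x_1)<(2-\varepsilon)V$. By (4), the setting computed from $\mathbf x_1$ opens more than $\varepsilon m/2$ locks. Choose an intact key in each of them. These keys agree at common endpoints, so they define a labeling that satisfies more than $\varepsilon m/2$ edges. Hence negative label cover instances give case (b). The labeling is computed from $\mathbf x_1$ in polynomial time, which also proves the assertion about finding $\mathbf x_1$.

It remains to control degree and girth. Given a right or second-stage node $v$, add a path $v,v',v''$ whose new left node is a sure second-stage node. Move some second-stage edges from $v$ to $v''$. This preserves $\mathcal E'(\mathbf x_1,\mathbf t)$ for all $\mathbf x_1$ and $\mathbf t$:

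- If $v$ is absent or taken in the first stage, then $v'$ is a leaf. It can be matched to $v''$ without loss, which leaves the old graph.
- Otherwise, each old matching extends by one of the edges $vv'$, $v'v''$. Conversely, some new maximum matching covers $v'$. Deleting its edge at $v'$ and identifying $v''$ with $v$ gives an old matching. So two nodes are added and the matching number grows by one.

First-stage nodes have degree 2, and every other node has at most one first-stage edge. Moving two edges at a time therefore reduces all degrees to at most 3 in $O(m)$ operations. Moving a single edge replaces it by a path of length 3. Every cycle contains a second-stage edge, so $O(gm)$ further operations make the girth at least $g$. The operations preserve the difference between the sizes of the two sides, so (a) is preserved too. Finally, $N=O(m)$ and $V=p(1-p)m$, with constants depending only on $p,\varepsilon,g$. This proves Theorem 2. ∎

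***Giving all second-stage nodes the same probability.*** Locks rely on sure nodes, so Theorem 3 needs another construction. We encode variables by first-stage choices, as in [6,7], and combine copies of a clause along an expanding set system, a familiar device in gap reductions [17]. Expansion will reduce the losses caused by competition between clauses to below the scale $\sqrt N$.

We use Feige's theorem [14]. For some rational $\delta\in(0,1)$, given a 3-CNF formula with $m$ clauses in which each variable occurs in five clauses, it is NP-hard to distinguish whether it is satisfiable or every assignment violates at least $\delta m$ clauses.

**Lemma 3.** *There are an integer $B$ and a number $\gamma>0$, depending only on $\delta$, for which one can find in time $2^{O(n)}$ a list of sets $S_1,\dots,S_{Bn}\subseteq\{1,\dots,n\}$ such that:*

*(i) any $s\le\gamma n$ of them have a union of size at least $5s$;*

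*(ii) every $W\subseteq\{1,\dots,n\}$ with $|W|\ge\delta n/2$ contains at least $n$ of them.*

*Proof.* Let each $S_j$ consist of seven independent uniform elements, with repetitions allowed. If (ii) fails, there are a set $W$ with $|W|\ge\delta n/2$ and $(B-1)n$ indices $j$ with $S_j\not\subseteq W$. The probabilities of these events sum to at most

$$
2^n\binom{Bn}{n}\big(1-(\delta/2)^7\big)^{(B-1)n}\le\Big[2eB\,e^{-(B-1)(\delta/2)^7}\Big]^n\le\frac13
$$

for a large constant $B$. If (i) fails, some $s\le\gamma n$ of the sets lie in a set of size $5s$. For $\gamma\le1/(100e^6B)$, the probabilities of these events sum to at most

$$
\sum_{1\le s\le\gamma n}\binom{Bn}s\binom n{5s}\Big(\frac{5s}n\Big)^{7s}\le\sum_{s\ge1}(25e^6B\gamma)^s\le\frac13 .
$$

We have listed $2^{O(n)}$ events. When some elements have been fixed, the conditional probability of each event is an explicit product over $j$. Fix the elements one at a time so that the sum of these probabilities never increases. At the end it is below 1, so none of the events occurs. ∎

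Take $n=\lceil\log_2m\rceil$, so that Lemma 3 runs in polynomial time. Choose a constant integer $h$ with $h-1\ge ph$ and $2^Bp^{\gamma h}\le1/4$. The instance has three parts.

1. For each variable $x$ and each $i\le n$, a first-stage node is adjacent to two right nodes $r_{x,i}$ and $r_{\bar x,i}$. The one left free gives the true literal of the $i$-th assignment.
2. For each clause $C$ and each $j\le Bn$ there is a *cell*, a complete bipartite graph with $h$ second-stage nodes and $h-1$ right nodes. Its left nodes are also adjacent to $r_{\lambda,i}$ for all literals $\lambda\in C$ and all $i\in S_j$.
3. Let $K=|R|-|L_1|$. Add second-stage *fillers*, adjacent to all of $R$, until $|L_2|=\lceil K/p\rceil$. This is possible because $h-1\ge ph$.

Every second-stage node has probability $p$. Thus $N=\Theta(mn)$ and $|\mathbb ET-K|<1$. Call a cell *full* when all its left nodes are available.

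Suppose that the formula is satisfiable. Use one satisfying assignment for every $i$, and choose a true literal $\lambda(C)$ in each clause. The probability that some clause has more than $\gamma n$ full cells is at most

$$
m\,2^{Bn}p^{\gamma hn}\le m\,4^{-n}\le1/m .
$$

Outside this event, the full cells can be given distinct adjacent nodes $r_{\lambda(C),i}$. To check Hall's condition, take any set of full cells and group them by $\lambda(C)$. In each group, one clause accounts for at least a fifth of the cells. By (i), the cells of that clause alone have at least as many such neighbors as the group has cells. Different groups use different literals, so the condition holds.

All available left nodes of cells can therefore be matched. The available fillers then take the remaining right nodes until one side is exhausted, and the energy is $|T-K|$. For large $m$ it follows that

$$
\mathcal E_{\rm opt}\le\sqrt V+1+N/m\le\sqrt N . \tag{8}
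$$

Now take any formula and any $\mathbf x_1$. As in Lemma 2, we may assume that $\mathbf x_1$ matches all of $L_1$, so that it defines $n$ assignments. Suppose that each of them violates at least $\delta m$ clauses. Then at least $\delta m/2$ clauses are each violated by at least $\delta n/2$ assignments. By (ii), each such clause has at least $n$ cells whose literal neighbors have all been taken. Such a cell leaves a left node unmatched whenever it is full. Consequently

$$
\mathcal E(\mathbf x_1)\ge p^h\delta mn/2>\kappa N \tag{9}
$$

for a constant $\kappa>0$.

By (8) and (9), an algorithm with ratio $\kappa\sqrt N$ would produce, for every large satisfiable formula, an assignment violating fewer than $\delta m$ clauses. This solves Feige's gap problem and proves Theorem 3. ∎

***Consequences and comparison with other methods.***

**(i)** The theorems apply to every polynomial-time method, including the algorithm of [1] or stochastic programming stopped after polynomial time. The reductions never accept a negative instance. Randomized methods that meet their guarantee with probability at least $1/2$ are therefore excluded as well, unless NP = RP.

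**(ii)** The example behind Proposition 1 of [5] already has $\mathcal E_{\rm opt}-\mathcal E_{\rm off}=(2-o(1))V$. There the loss comes from not knowing $\mathbf t$, and an optimal first stage is trivial to find. In case (a) of Theorem 2, knowing $\mathbf t$ would not lower the optimum, and the same loss is entirely computational. The ratio $7/8-\varepsilon$ of [6] is consistent with Theorem 1, because the excess energy it allows grows with the size of the matching.

**(iii)** The bounds on $\mathcal E_{\rm fix}$ in (2) and Theorem 1, and the hardness in Theorem 2, carry over to left nodes that arrive in a known order and must be matched on arrival. Following $M^*$ is then a valid policy, with energy $\mathcal E_{\rm fix}$. In a locked instance, let the first-stage nodes come first, the uncertain nodes next, and the remaining nodes last. The uncertain nodes are leaves with distinct neighbors, so matching them immediately loses nothing. The best energy attainable from each $\mathbf x_1$ is thus unchanged.

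All our lower bounds concern the worst case. They are compatible with the advantage observed in [1] on random graphs, and they do not decide whether that ensemble is hard at large connectivity. Theorem 3 uses nodes of unbounded degree, and it determines the order of the best ratio but not its constant.

---

**References**

[1] F. Altarelli, A. Braunstein, A. Ramezanpour and R. Zecchina, Phys. Rev. Lett. **106**, 190601 (2011); arXiv:1105.3657.

[2] N. Kong and A. J. Schaefer, Eur. J. Oper. Res. **172**, 740 (2006).

[3] I. Katriel, C. Kenyon-Mathieu and E. Upfal, Theor. Comput. Sci. **408**, 213 (2008).

[4] B. Escoffier, L. Gourvès, J. Monnot and O. Spanjaard, Eur. J. Oper. Res. **205**, 19 (2010).

[5] Y. Feng, R. Niazadeh and A. Saberi, *Two-stage stochastic matching and pricing with applications to ride hailing*, arXiv:2210.11648.

[6] T. Pollner, A. Saberi and A. Wikum, *Optimal rounding for two-stage bipartite matching*, arXiv:2510.20153.

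[7] M. Braverman, M. Derakhshan, T. Pollner, A. Saberi and D. Wajc, *New philosopher inequalities for online Bayesian matching, via pivotal sampling*, arXiv:2407.15285.

[8] Y. Teng and Z. Yang, *Computational hardness of online stochastic matching*, arXiv:2611.23157.

[9] J. Feldman, A. Mehta, V. Mirrokni and S. Muthukrishnan, *Online stochastic matching: beating 1−1/e*, arXiv:0905.4100.

[10] H. N. Gabow, S. N. Maheshwari and L. J. Osterweil, IEEE Trans. Softw. Eng. **SE-2**, 227 (1976).

[11] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, J. ACM **43**, 268 (1996).

[12] A. W. Ingleton and M. J. Piff, J. Combin. Theory B **15**, 51 (1973).

[13] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency* (Springer, 2003), Chap. 17.

[14] U. Feige, J. ACM **45**, 634 (1998), Sec. 2.

[15] R. Raz, SIAM J. Comput. **27**, 763 (1998).

[16] O. Gabber and Z. Galil, J. Comput. Syst. Sci. **22**, 407 (1981).

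[17] N. Alon, U. Feige, A. Wigderson and D. Zuckerman, Comput. Complexity **5**, 60 (1995).
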